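\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{L\'evy-driven moving averages with Gamma and Gaussian kernels: inference beyond the observation window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the information which $n$ exact observations of a moving average carry about its finite-activity L\'evy driver need not be limited by their time span. For Gamma kernels with non-integer exponent and no Brownian part, a window of bounded length suffices to estimate the jump intensity at the rate $n^{-1/2}$, and a $p$-smooth L\'evy density at the pointwise rate $n^{-p/(2p+1)}$. For the Gaussian kernel, a driftless compound Poisson driver with smooth L\'evy density and intensity $\lambda$, and any step $\Delta$ with $2\lambda\Delta\le \mathrm{const}<1$, the observations are worth $(1+o(1))n/2$ directly observed jumps, which is more than the window contains. These rates are optimal, by a lower bound valid for all kernels and all observation times. For the Gaussian kernel with a Brownian part, $p\ge2$ and $\Delta\le n^{-1/2}$, the optimal rate for the intensity and the drift is $n^{-1/4}$.
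\end{abstract}

\end{frontmatter}

\section{Introduction}
A deterministic kernel $\K$ and a two-sided L\'evy process $L$ with triplet $(\gamma,\sigma,\nu)$ generate the stationary process
\begin{equation}\label{Zt}
Z_t=\int_{\R}\K(t-s)\,dL_s,
\end{equation}
see Rajput and Rosi\'nski \cite{RR}. Two standard examples are the Gamma kernel, used for instance by Barndorff-Nielsen, Benth and Veraart \cite{BBV}, and the Gaussian kernel. In suitable time units they read
\begin{equation}\label{kernels}
\K_a(t)=t^ae^{-t}1_{\{t>0\}}\quad(a>-1),\qquad \K_G(t)=e^{-t^2}.
\end{equation}

Belomestny, Orlova and Panov \cite{BOP} estimate the triplet of a finite-activity driver from $Z_\Delta,\dots,Z_{n\Delta}$ for a family of compactly supported kernels, and obtain logarithmic rates. Other kernels are treated by Belomestny, Panov and Woerner \cite{BPW} and, for random fields, in \cite{KRSW,GRS}. These methods estimate the marginal law of $Z$ by averaging over time, so they need $n\Delta\to\infty$. The same restriction appears when $L$ itself is observed. A continuous record of length $T$ gives the rate $T^{-1/2}$ for the jump intensity $\lambda$ and $T^{-p/(2p+1)}$ for a $p$-smooth L\'evy density \cite{FH}, and discretisation can only lose information \cite{DH}. One is therefore led to regard continuous observation of $L$ on $[0,n\Delta]$ as the ideal benchmark for \eqref{Zt}.

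We prove that for the kernels \eqref{kernels} this benchmark can be beaten, and we find the correct one.
\begin{itemize}
\item For $\K_a$ with non-integer $a$, $\sigma=0$ and $n\Delta$ bounded, the data locate a number of past jumps proportional to $n$, with exponentially small error. This gives the rates $n^{-1/2}$ and $n^{-p/(2p+1)}$, although the window contains only $O_\P(1)$ jumps.
\item For $\K_G$, $\gamma=\sigma=0$ and $2\lambda\Delta\le\mathrm{const}<1$, two observations are asymptotically worth exactly one jump. The efficient variance for $\lambda$ is $2\lambda^2/n$. Even for fixed $\Delta$ this is smaller than the benchmark $\lambda/(n\Delta)$.
\item For $\K_G$, $\Delta\le n^{-1/2}$ and $p\ge2$, a Brownian part changes the optimal rate for $\lambda$ to $n^{-1/4}$. For $\K_a$ and a bounded window, it destroys consistency.
\item No kernel and no choice of $n$ observation times gives minimax rates faster than $n^{-1/2}$ and $n^{-p/(2p+1)}$.
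\end{itemize}

Several earlier results are related. Sauri \cite{Sauri} recovers $L$ from the whole path of $Z$, and Ferrazzano and Fuchs \cite{FF} recover the increments of a CARMA driver from high-frequency data. It is well known in spatial statistics that an analytic process is determined by any piece of its path \cite{Stein}; for inference in the Gaussian case see Xu and Stein \cite{XS}. Closest to our second result is the theorem of Vetterli, Marziliano and Blu \cite{VMB} that $2k$ samples determine a sum of $k$ Gaussian pulses. In \eqref{Zt} every observation involves infinitely many pulses, and one has to decide which of them the data reveal and which they hide. We are not aware of earlier estimation rates for the L\'evy measure of \eqref{Zt} that improve on the time span, or of a lower bound that is uniform over kernels.

Section~\ref{setup} fixes the model and Section~\ref{mainidea} explains the mechanism. The estimators are defined in Section~\ref{estproc} and the results are stated in Section~\ref{errorbounds}. Section~\ref{example} contains an example and the limitations of the results. The proofs are in Section~\ref{proofs}, with four lemmas in the Appendix.

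\section{Set-up}\label{setup}
As in \cite{BOP}, the driver is the sum of a drift $\gamma t$, a Brownian motion $\sigma W_t$ and an independent compound Poisson process. Its jump times and sizes $(s_i,x_i)$ form a Poisson process with intensity $\nu(x)\,ds\,dx$, and $\lambda=\int\nu(x)\,dx$. The kernel is known and integrable. If $\sigma>0$, it is also square integrable.

Fix $p\in\N$, $0<\lambda_1<\lambda_2$, $\sigma^\circ>0$ and $R\ge\lambda_2\max(1,\|\phi^{(p)}\|_\infty)$, where $\phi$ is the standard normal density. We work with the class
\begin{multline*}
\T_p=\Bigl\{(\gamma,\sigma,\nu):\ |\gamma|\le R,\ \ 0\le\sigma\le\sigma^\circ,\ \ \lambda_1\le\lambda\le\lambda_2,\\
\int x^2\nu(x)\,dx\le R,\ \ \|\nu^{(p)}\|_\infty\le R\Bigr\}
\end{multline*}
and its subclasses $\T_p^0$, where $\sigma=0$, and $\T_p^{00}$, where $\gamma=\sigma=0$. By the Gagliardo--Nirenberg inequality, $\nu$ and its derivatives up to order $p$ are bounded uniformly over $\T_p$.

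We observe $Z_{t_1},\dots,Z_{t_n}$ without error on a grid with step $\Delta>0$, which may depend on $n$. By stationarity the time origin is at our disposal, and we put
\begin{align*}
t_j&=j\Delta, & D&=(-\infty,0) &&\text{for }\K_a,\\
t_j&=\bigl(j-\tfrac{n+1}2\bigr)\Delta, & D&=\R &&\text{for }\K_G.
\end{align*}
The jumps in $D$ are numbered so that $|s_1|<|s_2|<\cdots$, and we write $\mu=\sum_ix_i\delta_{s_i}$. Let $\tau_i=|s_i|$ for $\K_a$ and $\tau_i=2|s_i|$ for $\K_G$. In both cases $(\tau_i,x_i)_{i\le k}$ has the law of the first $k$ jumps of $(L_t)_{t\ge0}$.

\section{Main idea}\label{mainidea}
If $f(s)=\sum_{j\le N}c_j\K(t_j-s)$, then $\int f\,dL=\sum_{j\le N}c_jZ_{t_j}$ is observable. Denote the space of these functions by $V_N$. We can prescribe $N-1$ zeros of $f\in V_N$, and each zero removes one jump from the integral. The point is to control the size of $f$ at the jumps that remain.

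For the Gaussian kernel put $\sh u=\sinh(\Delta u)/\Delta$. Expanding the product into exponentials shows that
\begin{equation}\label{fG}
f(s)=e^{-s^2}\prod_{l=1}^{n-1}\sh(s-u_l)\in V_n
\end{equation}
for all real $u_1,\dots,u_{n-1}$. For the Gamma kernel with non-integer $a$ and distinct $r_1,\dots,r_{N-1}>0$, a unitary integral formula of Gross and Richards \cite{GR} provides $f\in V_N$ with
\begin{equation}\label{fa}
f(-r)=e^{-r}\prod_{l=1}^{N-1}(r-r_l)\int(r+t)^{a-N+1}\,\pi(dt),\qquad r>0,
\end{equation}
where $\pi$ is a probability measure on $[t_1,t_N]$ (Lemma~\ref{lemGamma}).

Suppose that two jump configurations produce the same data. We single out one jump and place the zeros at the other jumps of both configurations, starting from the origin. The zeros last for a distance of order $n$, however small $\Delta$ is. If the chosen jump lies well inside this range, \eqref{fG} and \eqref{fa} show that $f$ is exponentially larger there than beyond the last zero. Hence the second configuration must have a jump at almost the same place. A similar competition between prescribed zeros and a weight governs the convergence of Ritz values, see Kuijlaars \cite{Kui}.

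\section{Estimation procedure}\label{estproc}
Steps 1--3 concern the case $\sigma=0$. They use the first $N$ observations and a number $k$, both specified in Section~\ref{errorbounds}.

\medskip
\textbf{Step 1: regular configurations.} Let $H=n/\lambda_1$. A locally finite configuration $\sum_ix_i\delta_{s_i}$ on $D$, numbered by increasing $|s_i|$, is called \emph{regular} if
\begin{itemize}
\item[(R1)] for some $\ell\in[\lambda_1,\lambda_2]$ and all intervals $I\subset D\cap[-H,H]$,
\[
\bigl|\#\{i:s_i\in I\}-\ell|I|\bigr|\le n^{2/3};
\]
\item[(R2)] $|s_i|-|s_{i-1}|\ge n^{-2}$ and $|x_i|\ge n^{-2}$ whenever $|s_i|\le H$, where $s_0=0$;
\item[(R3)] $\sum_i|x_i|/(1+s_i^2)\le n$.
\end{itemize}
The true $\mu$ is regular, with $\ell=\lambda$, with probability $1-O(n^{-1/3})$ uniformly over $\T_p$. This follows from Kolmogorov's maximal inequality for (R1), a union bound for (R2), and Markov's inequality for (R3).

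\medskip
\textbf{Step 2: estimation of the jumps and of $\gamma$.} Choose a regular configuration $\tilde\mu=\sum_i\tilde x_i\delta_{\tilde s_i}$ and a number $\gamma_n\in[-R,R]$ such that
\begin{equation}\label{fit}
Z_{t_j}=\gamma_n\int\K(s)\,ds+\sum_i\tilde x_i\K(t_j-\tilde s_i),\qquad j=1,\dots,N.
\end{equation}
For $\K_G$ we require $\gamma_n=0$. By the Jankov--von Neumann theorem the choice can be made universally measurable. If there is no solution, all estimators are set to zero.

\medskip
\textbf{Step 3: estimation of $\lambda$ and of the L\'evy density.} Define $\tilde\tau_i$ from $\tilde s_i$ as in Section~\ref{setup}, and put
\[
\lambda_n=\frac{k}{\tilde\tau_k},\qquad
\nu_n(x)=\frac1{\tilde\tau_k\,b}\sum_{i=1}^kw_\nu\Bigl(\frac{x-\tilde x_i}{b}\Bigr),\qquad b=n^{-1/(2p+1)}.
\]
Here $w_\nu$ is a compactly supported Lipschitz function with integral one and vanishing moments of orders $1,\dots,p-1$.

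\medskip
\textbf{Step 4: the Gaussian kernel with a Brownian part.} Let $h=n^{-5/12}$, $\eps=n^{-1/12}$ and $M=\lfloor\sqrt n/(800h)\rfloor$. Take $\chi_1\in C_c^\infty(0,3)$ equal to one on $[1,2]$, and let $\chi_2\in C_c^\infty(0,4)$ be obtained by lengthening this plateau by one unit. Lemma~\ref{lemExtra} constructs linear combinations $\tilde Y_{i,l}$ of the observations that approximate
\[
Y_{i,l}=\int\chi_l(s/h-4i)\,dL_s,\qquad 0\le i<M,\quad l=1,2.
\]
Let $w\in C_c^\infty(\R)$ be even, with $w=1$ on $[-1,1]$ and $\int w=0$. Set
\[
S_n(\varphi)=\frac1{Mh}\sum_{i=0}^{M-1}\bigl[\varphi(\tilde Y_{i,2})-\varphi(\tilde Y_{i,1})\bigr].
\]
The estimators are $\hat\lambda_n=S_n(\varphi_\lambda)$ and $\hat\gamma_n=S_n(\varphi_\gamma)$, where $\varphi_\lambda(y)=1-w(y/\eps)$ and $\varphi_\gamma(y)=y\,w(y/\eps)$.

\section{Error bounds}\label{errorbounds}
Consider the event
\[
\mathcal A_{k,N}=\bigl\{|\tilde s_i-s_i|\le e^{-N}\text{ and }|\tilde x_i-x_i|\le e^{-N}\text{ for all }i\le k\bigr\}.
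\]

\begin{theorem}\label{thm1}
Let $\K=\K_a$ with non-integer $a>-1$, and let $n\Delta\le T^\circ$ for a constant $T^\circ$.

(i) There are $c_1,c_2>0$ with the following property. Fix $\kappa\in(0,1]$, and take $N=\lfloor\kappa n\rfloor$ and $k=\lfloor c_1N\rfloor$. Then
\[
\inf_{\T_p^0}\P\bigl(\mathcal A_{k,N}\cap\{|\gamma_n-\gamma|\le e^{-c_2N}\}\bigr)\ge1-\lambda_2\kappa n\Delta-o(1).
\]

(ii) Fix $x\in\R$. The estimators of Step 3 for different $\kappa$ can be combined into estimators $\lambda_n^*$ and $\nu_n^*(x)$ such that
\begin{align*}
\lim_{A\to\infty}\varlimsup_{n\to\infty}\sup_{\T_p^0}\P\bigl\{|\lambda_n^*-\lambda|\ge An^{-1/2}\bigr\}&=0,\\
\lim_{A\to\infty}\varlimsup_{n\to\infty}\sup_{\T_p^0}\P\bigl\{|\nu_n^*(x)-\nu(x)|\ge An^{-p/(2p+1)}\bigr\}&=0.
\end{align*}
\end{theorem}

For the Gaussian kernel we can determine the exact amount of information, also at low frequency. Let $\mathcal Z_n$ be the experiment of observing $Z_{t_1},\dots,Z_{t_n}$, and let $\mathcal J_k$ be that of observing the times and sizes of the first $k$ jumps of $(L_t)_{t\ge0}$. Both are indexed by $\T_p^{00}$. The Le Cam deficiency $\mathfrak d(\mathcal E,\mathcal F)$ is the infimum, over randomisations of $\mathcal E$, of the worst-case total variation distance to $\mathcal F$.

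\begin{theorem}\label{thm2}
Let $\K=\K_G$ and $\Delta\le\Delta^\circ$ for a constant $\Delta^\circ<1/(2\lambda_2)$. Put $k_n^\pm=\lfloor n/2\pm n^{3/4}\rfloor$, and take $N=n$ and $k=k_n^-$.

(i) $\P(\mathcal A_{k,N})\to1$ uniformly over $\T_p^{00}$.

(ii) $\mathfrak d(\mathcal Z_n,\mathcal J_{k_n^-})\to0$ and $\mathfrak d(\mathcal J_{k_n^+},\mathcal Z_n)\to0$.

(iii) Uniformly over $\T_p^{00}$, we have $\nu_n(x)-\nu(x)=O_\P(n^{-p/(2p+1)})$ for each $x$, and $\sqrt n(\lambda_n/\lambda-1)$ converges in law to $\mathcal N(0,2)$. The variance cannot be improved: for every $A>0$,
\[
\lim_{n\to\infty}\inf_{\breve\lambda_n}\sup_{\T_p^{00}}\P\bigl\{\sqrt n\,|\breve\lambda_n/\lambda-1|\ge A\bigr\}=\P\{|\mathcal N(0,2)|\ge A\}.
\]
\end{theorem}

Here and below, such infima run over all estimators. A Brownian part shortens the visible stretch of the driver from order $n$ to order $\sqrt n$.

\begin{theorem}\label{thm3}
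Let $\K=\K_G$, $\Delta\le n^{-1/2}$ and $p\ge2$. Then
\[
\sup_{\T_p}\E\bigl[|\hat\lambda_n-\lambda|+|\hat\gamma_n-\gamma|\bigr]=O(n^{-1/4}).
\]
Conversely, for some $A>0$,
\[
\varliminf_{n\to\infty}\inf_{\breve\lambda_n}\sup_{\T_p}\P\bigl\{|\breve\lambda_n-\lambda|\ge An^{-1/4}\bigr\}>0,
\]
and the same lower bound holds for $\gamma$.
\end{theorem}

The observations depend on the driver over an infinite time interval, so it is not obvious that their information is limited at all. The next theorem shows that it is, and that the rates for $\lambda$ and $\nu$ in Theorems~\ref{thm1} and~\ref{thm2} are optimal.

\begin{theorem}\label{thm4}
For each $x\in\R$ there is $A>0$ such that
\begin{align*}
\varliminf_{n\to\infty}\ \inf_{\K,\,t_1,\dots,t_n}\ \inf_{\breve\lambda_n}\ \sup_{\T_p^{00}}\P\bigl\{|\breve\lambda_n-\lambda|\ge An^{-1/2}\bigr\}&>0,\\
\varliminf_{n\to\infty}\ \inf_{\K,\,t_1,\dots,t_n}\ \inf_{\breve\nu_n}\ \sup_{\T_p^{00}}\P\bigl\{|\breve\nu_n(x)-\nu(x)|\ge An^{-p/(2p+1)}\bigr\}&>0,
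\end{align*}
where the first infimum is over all $\K\in L^1(\R)$ and all real $t_1,\dots,t_n$.
\end{theorem}

Finally, the assumptions on $a$ and $\sigma$ in Theorem~\ref{thm1} cannot be dropped.

\begin{prop}\label{prop1}
Let $n\Delta\le T^\circ$ and $\nu=\lambda\phi$ with $\lambda\in[\lambda_1,\lambda_2]$, and let $\gamma$ and $\sigma$ be known. There is no consistent estimator of $\lambda$ in any of the following cases: (a) $\K$ has compact support; (b) $\K=\K_a$ with integer $a\ge0$; (c) $\K=\K_a$ with $a>-1/2$, and $\sigma>0$.
\end{prop}

\section{Example}\label{example}
Take $\lambda=1$ and $\sigma=0$, as in the simulations of \cite{BOP}, together with $\gamma=0$, the Gaussian kernel and $n=10^4$. The table lists asymptotic standard deviations of efficient estimators of $\lambda$. They are computed from the formulas $(n\Delta)^{-1/2}$ and $(2/n)^{1/2}$, not simulated.

\begin{center}
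\begin{tabular}{|c|c|c|c|}
\hline
$\Delta$ & window $n\Delta$ & from $L$ on the window & from $Z_{t_1},\dots,Z_{t_n}$\\
\hline
0.25 & 2500 & 0.020 & 0.014\\
0.05 & 500 & 0.045 & 0.014\\
0.01 & 100 & 0.100 & 0.014\\
\hline
\end{tabular}
\end{center}

The additional information lies in remote digits of the data. A jump at distance $r$ from the window changes the observations by about $e^{-r^2}$, or about $e^{-r}$ for a Gamma kernel. Our results describe the noise-free observation model of \cite{BOP,BPW}. We do not claim that the estimators tolerate rounding, or that Step~2 is computationally efficient. Gamma kernels on growing windows, the exact information for $2\lambda\Delta\ge1$, and drivers of infinite activity are not treated here.

\section{Proofs}\label{proofs}
The constants $c,C>0$ may change from line to line. They do not depend on $n$, $\Delta$ or the triplet. Inequalities are claimed for $n$ sufficiently large.

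\subsection{Proof of Theorem~\ref{thm1}}
\textbf{1.} With probability at least $1-\lambda_2\kappa n\Delta-o(1)$, the driver has no jump in $[0,t_N]$ and $\mu$ is regular. Then $(\gamma,\mu)$ solves \eqref{fit}, so $(\gamma_n,\tilde\mu)$ exists. We verify the conditions of Lemma~\ref{lemMatch} with $T'=\eta T$, where $T=N/(3\lambda_2)$ and $\eta\in(0,1/2)$ is chosen below.

Let $s^*$, $s^{**}$ and $u$ be as in that lemma, and put $r^*=-s^*$. By (R1), the two configurations together have at most $2N/3+2n^{2/3}\le N-2$ atoms in $[-T,0)$. As zeros $-r_l$ in \eqref{fa} we take $u$ and all these atoms other than $s^*$ and $s^{**}$, omitting repetitions. We complete the list to $N-1$ zeros by distinct points of $[-3T,-2T]$. With the coefficients $d_j$ of Lemma~\ref{lemGamma}, the function $f(s)=\sum_jd_je^{t_j}\K_a(t_j-s)$ satisfies \eqref{fa}.

\textbf{2.} For $r\ge T$ we have $|r-r_l|\le3r$, and hence $|f(-r)|\le3^Nr^ae^{-r}$. By (R3), the atoms to the left of $-T$ contribute at most $Cn3^N$ to the sum in condition (a).

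For the drift, note that $\int f=\Gamma(a+1)\sum_jd_je^{t_j}$. Dividing \eqref{gid} by $r^a$, putting $z=1/r$ and continuing analytically, we obtain
\[
\sum_jd_j(1+t_jz)^a=\prod_l(1-r_lz)\int(1+tz)^{a-N+1}\pi(dt),\qquad|z|<1/T^\circ.
\]
On $|z|=1/T$ the right-hand side is at most $8^N$ in modulus. Cauchy's inequality gives $|\binom aq\sum_jd_jt_j^q|\le8^NT^q$ for $q\ge0$. Since $a$ is not an integer, $|\binom aq|\ge c2^{-q}$. Summing the exponential series, we get $|\sum_jd_je^{t_j}|\le C8^Ne^{2T}$. Thus the left-hand side of (a) is at most $C_1^N$, where $C_1\ge1$ does not depend on $\eta$ or $\kappa$.

\textbf{3.} Consider the zeros placed at atoms other than $s^*$ and $s^{**}$. By (R2), all of them are at distance at least $n^{-2}/2$ from $s^*$. By (R1), for $j>4n^{2/3}$ the $j$-th nearest is at distance at least $j/(8\lambda_2)\ge Tj/(3N)$. So the product of $|r^*-r_l|/T$ over these zeros is at least
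\[
n^{-Cn^{2/3}}\prod_{j=1}^N\frac{j}{3N}\ge9^{-N}.
\]
The zeros in $[-3T,-2T]$ give factors not smaller than one. Since $r^*+t_N\le2\eta T$, formula \eqref{fa} yields
\[
|f(s^*)|\ge e^{-T}(2\eta T)^{a-N+1}T^{N-2}9^{-N}\min(|s^*-u|,1).
\]
After enlarging $C_1$, the right-hand side is at least $(C_1\eta)^{-N}\min(|s^*-u|,1)$. Take $\eta=(eC_1)^{-2}$. Then $C_1^{-N}f$ satisfies (a) and (b). Condition (c) follows from
\[
|f'/f|(-r)\le1+\sum_l|r-r_l|^{-1}+N/r.
\]

By (R1), $\mu$ has at least $c_1N$ atoms in $[-T',0)$, where $c_1=\eta\lambda_1/(6\lambda_2)$. Lemma~\ref{lemMatch} now shows that $\mathcal A_{k,N}$ occurs.

\textbf{4.} Subtract the two representations of $Z_{t_1}$. The first $k$ terms of the sums differ by at most $n^Ce^{-N}$, because $t_1-s_i\ge n^{-2}$ and $|x_i|\le Cn^3$. All other atoms lie to the left of $-k/(2\lambda_2)$, and by (R3) they contribute at most $n^Ce^{-k/(2\lambda_2)}$. Hence $|\gamma_n-\gamma|\le e^{-c_2N}$, which proves (i).

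\textbf{5.} If Step~3 is applied to the true jumps, it uses $k\asymp n$ independent exponential spacings and $k$ independent variables with density $\nu/\lambda$. The errors are then $O_\P(n^{-1/2})$ and $O_\P(n^{-p/(2p+1)})$ uniformly over the class, by the usual bias and variance bounds \cite[Section~1.2]{Tsyb}. On $\mathcal A_{k,N}$, using the estimated jumps changes the estimators by exponentially small amounts.

Let $\lambda_{n,q}$ be the estimator with $\kappa=2^{-q}$. By the above, there are constants $A_q$ and a sequence $q_n\to\infty$ such that, for all $q\le q_n$, the interval $I_q=\lambda_{n,q}+[-A_q,A_q]n^{-1/2}$ misses $\lambda$ with probability at most $C2^{-q}$. Let $\hat q$ be the smallest $q$ for which $I_q\cap\dots\cap I_{q_n}$ is non-empty, and let $\lambda_n^*$ be the midpoint of this intersection.

For fixed $q$, with probability at least $1-2C2^{-q}$ all of $I_q,\dots,I_{q_n}$ contain $\lambda$. In that case $\hat q\le q$ and $|\lambda_n^*-\lambda|\le2A_qn^{-1/2}$. The same construction gives $\nu_n^*(x)$, and (ii) follows.\qed

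\subsection{Proof of Theorem~\ref{thm2}}
\textbf{1.} Suppose that $\mu$ is regular, so that $\tilde\mu$ exists. Let $\Lambda$ be the sum of the two constants $\ell$ from (R1), and put $T=n/(2\Lambda)$ and $T'=T-n^{3/4}/(2\Lambda)$. For $s^*,s^{**},u$ as in Lemma~\ref{lemMatch}, we take as zeros in \eqref{fG} the point $u$ and the $n-2$ atoms nearest to the origin among those of $\mu$ and $\tilde\mu$ other than $s^*,s^{**}$. Repetitions are kept.

By (R1), Lemma~\ref{lemGauss} applies, and every remaining atom satisfies $|s|\ge\rho=T-Cn^{2/3}$. With the normalisation of that lemma, \eqref{tail} bounds the sum in condition (a) by $\exp(-\beta\rho^2+Cn^{5/3})$. By \eqref{low} and (R2),
\[
|f(s^*)|\ge\exp(-\beta T'^2-Cn^{5/3})\min(|s^*-u|,1).
\]
Since $\rho^2-T'^2\ge cn^{7/4}$, a multiple of $f$ satisfies (a) and (b). Condition (c) follows from
\begin{equation}\label{logder}
|f'/f|(s)\le2|s|+\sum_l\bigl(\Delta+|s-u_l|^{-1}\bigr).
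\end{equation}
The two configurations together have at least $n-n^{3/4}-2n^{2/3}$ atoms in $[-T',T']$, so one of them has at least $k_n^-$. Lemma~\ref{lemMatch} gives (i).

\textbf{2.} Add independent uniform variables on $[-e^{-n/2},e^{-n/2}]$ to the estimated spacings $\tilde\tau_i-\tilde\tau_{i-1}$ and sizes $\tilde x_i$, $i\le k_n^-$. By (i), the result is within $o(1)$ in total variation of the true spacings and sizes perturbed in the same way.

The Lipschitz and second moment bounds give $\|\nu(\cdot+y)-\nu\|_1\le C|y|^{2/3}$ for $|y|\le1$. The same bound holds for the exponential density. So the perturbation changes the law of the true values by at most $Cne^{-n/3}$, and $\mathfrak d(\mathcal Z_n,\mathcal J_{k_n^-})\to0$.

\textbf{3.} For the other deficiency we may assume that $n=2m$, adding one observation if necessary. We show that for any $k\ge n/2+n^{3/4}/2$, deleting the jumps with index $i>k$ changes the law of the data by $o(1)$ in total variation. This suffices, because the truncated data can be generated from $\mathcal J_k$ by putting $s_i=\pm\tau_i/2$ with independent fair signs.

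Write $v(s)=(\K_G(t_j-s))_{j\le n}$, $\xi=(s_i,x_i)_{i\le m}$ and
\[
F(\xi)=\sum_{i\le m}x_iv(s_i),\qquad z=\sum_{i>k}x_iv(s_i).
\]
Condition on all jumps with index $i>m$. Then $\xi$ has a density $q(\xi)\propto\prod_i\nu(x_i)$ on the set where $|s_1|<\dots<|s_m|<|s_{m+1}|$ and all $x_i\ne0$. The map $F$ is injective on this set, because by \eqref{fG} no non-zero measure with at most $n$ atoms annihilates $V_n$. The confluent Vandermonde formula gives
\begin{equation}\label{jac}
|\det F'(\xi)|=c_{n,\Delta}\prod_{i\le m}|x_i|e^{-2s_i^2}\prod_{i<l\le m}\sh^4(s_i-s_l),\qquad c_{n,\Delta}>0.
\end{equation}
Thus $F(\xi)$ has a density $g$ with $g(F(\xi))=q(\xi)/|\det F'(\xi)|$. The total variation distance in question is at most
\begin{equation}\label{tv}
\E\Bigl(1-\frac{g(F(\xi)+z)}{g(F(\xi))}\Bigr)_+.
\end{equation}

\textbf{4.} Assume that $\mu$ is regular with $\ell=\lambda$, and that $\nu(x_i)\ge n^{-2}$ for all $i\le m$. This has probability $1-o(1)$, since the second moment bound gives $\P\{\nu(x_1)\le y\}\le Cy^{2/3}$.

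We absorb $z$ by moving $\xi$ along the differential equation $\dot\xi=F'(\xi)^{-1}z$ for one unit of time. Along the solution, for every $f\in V_n$,
\begin{equation}\label{ode}
\sum_{i\le m}\bigl(\dot x_if(s_i)+x_i\dot s_if'(s_i)\bigr)=\sum_{i>k}x_if(s_i).
\end{equation}
Suppose that no coordinate has yet moved by more than $n^{-3}$. Fix $i\le m$, and take $f$ from \eqref{fG} with double zeros at the current points $s_l$, $l\le m$, $l\ne i$, and one further zero $u\in\{s_i,s_i-1\}$.

Lemma~\ref{lemGauss} applies with $\Lambda=2\lambda$. We have $|s_i|\le T+Cn^{2/3}$, while the jumps with index above $k$ satisfy $|s|\ge T+cn^{3/4}$. For $u=s_i$, the left-hand side of \eqref{ode} is $x_i\dot s_if'(s_i)$, and letting $s\to s_i$ in \eqref{low} gives $|f'(s_i)|\ge\exp(-\beta T^2-Cn^{5/3})$. Together with \eqref{tail}, this yields $|\dot s_i|\le\exp(-cn^{7/4})$. Taking $u=s_i-1$ and using \eqref{logder}, we get the same bound for $|\dot x_i|$.

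Therefore the solution exists up to time one. It ends at a point $\xi'$ with $F(\xi')=F(\xi)+z$ and $\|\xi'-\xi\|_\infty\le e^{-n}$. By (R2), $\xi'$ lies in the domain of $q$. By (R2), \eqref{jac} and the Lipschitz continuity of $\nu$, both $q(\xi')/q(\xi)$ and the ratio of the Jacobians equal $1+O(n^Ce^{-n})$. So \eqref{tv} tends to zero uniformly, which proves (ii).

\textbf{5.} The upper bounds in (iii) follow from (i) as in the proof of Theorem~\ref{thm1}, because $\lambda\tau_k$ is a sum of $k\sim n/2$ standard exponential variables. For the lower bound take $\nu=\lambda\phi$. Then $\mathcal J_{k_n^+}$ reduces to a sample of $k_n^+\sim n/2$ exponential variables, each with Fisher information one for $\log\lambda$. The local asymptotic minimax theorem \cite[Theorem~8.11]{vdV} gives the bound in that experiment, and (ii) transfers it to $\mathcal Z_n$.\qed

\subsection{Proof of Theorem~\ref{thm3}}
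\textbf{1.} Uniformly over $\T_p$ we have
\begin{equation}\label{mom}
\E\Bigl|\int f\,dL\Bigr|\le C(\|f\|_1+\|f\|_2).
\end{equation}
So Lemma~\ref{lemExtra} gives $\E|\tilde Y_{i,l}-Y_{i,l}|\le Cn^{-2}$. Both functions $\varphi\in\{\varphi_\lambda,\varphi_\gamma\}$ satisfy $\|\varphi^{(j)}\|_\infty\le C\eps^{-j}$ for $j\le2$, and $\varphi(y)=\varphi'(0)y$ for $|y|\le\eps$. Replacing $\tilde Y$ by $Y$ therefore changes $S_n(\varphi)$ by $O(n^{-3/2})$ in $L^1$. After this replacement the summands are independent and identically distributed.

The continuous part of $Y_{0,l}$ is normal, with mean $\gamma h\int\chi_l$ and variance $O(h)$. It exceeds $\eps$ in modulus with probability at most $\exp(-cn^{1/4})$. We distinguish whether $(0,4h)$ contains no jump, one jump or more, and use a second order Taylor expansion in the case of one jump. This gives $\E\varphi(Y_{0,l})^2\le Ch$ and
\[
\E\varphi(Y_{0,l})=h\gamma\varphi'(0)\int\chi_l+h\int_0^4\!\!\int\varphi(x\chi_l(y))\nu(x)\,dx\,dy+O(h^2\eps^{-2}).
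\]
The slopes of $\chi_1$ and $\chi_2$ cancel in the difference. Hence the statistic has mean $\gamma\varphi'(0)+\int\varphi\nu+O(h\eps^{-2})$ and variance $O(1/(Mh))$.

Since $w$ is even, $\int w=0$, and $\nu',\nu''$ are bounded, we have $\int\varphi_\lambda\nu=\lambda+O(\eps^3)$ and $\int\varphi_\gamma\nu=O(\eps^3)$. Each of $h\eps^{-2}$, $\eps^3$ and $(Mh)^{-1/2}$ is of order $n^{-1/4}$, which proves the upper bound.

\textbf{2.} Let $J=[-B\sqrt n,B\sqrt n]$ with a large constant $B\ge1$. We claim that
\begin{equation}\label{outside}
|f(s)|\le e^{-s^2/2}\,\|f\|_{L^2(J)},\qquad f\in V_n,\quad s\notin J.
\end{equation}
Let $\|f\|_{L^2(J)}=1$. Averaging over $u_0\in[0,n^{-1/2}]$, we find nodes $u_l=u_0+l/\sqrt n$, $0\le l<n$, with $\sum_lf(u_l)^2\le\sqrt n$. By \eqref{fG},
\[
f(s)=\sum_if(u_i)\,e^{u_i^2-s^2}\prod_{l\ne i}\frac{\sh(s-u_l)}{\sh(u_i-u_l)}.
\]
The product of the denominators is at least $i!\,(n-1-i)!\,n^{-(n-1)/2}\ge(\sqrt n/C)^{n-1}$ in modulus. For $y=|s|/\sqrt n\ge1$, each numerator is at most $2|s|e^{2y}$. Thus
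\[
|f(s)|\le n\exp\bigl\{n(-y^2+1+2y+\log(Cy))\bigr\},
\]
and \eqref{outside} follows for large $B$.

\textbf{3.} Choose a basis $f_1,\dots,f_n$ of $V_n$ that is orthonormal in $L^2(J)$. The data are equivalent to the vector $(\int f_j\,dL)_{j\le n}$. Take $\sigma=\sigma^\circ$. The Brownian motion on $J$ contributes an independent $\mathcal N(0,\sigma^2I_n)$ summand to this vector. So removing the integrals over $\R\setminus J$ changes its law in total variation by at most
\[
\sigma^{-1}\sum_j\E\Bigl|\int_{\R\setminus J}f_j\,dL\Bigr|,
\]
which tends to zero by \eqref{mom} and \eqref{outside}.

What remains is a function of the increments of $L$ on $J$. Consider two triplets with $\nu=\lambda\phi$ that differ by $cn^{-1/4}$, either in $\lambda$ or in $\gamma$. The Kullback--Leibler divergence between the laws of these increments is $O(c^2)$. The two-point method \cite[Theorem~2.2]{Tsyb} completes the proof.\qed

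\subsection{Proof of Theorem~\ref{thm4}}
\textbf{1.} Let $\alpha=(\lambda_1+\lambda_2)/4$ and $\nu_\theta=2\alpha\phi+\theta g$, $\theta\in[0,1]$. Here $g$ is even, supported in a fixed interval $[-B,B]$, and $|g|\le\alpha\phi/2$. We prove that the joint laws $P_\theta$ of the observations satisfy
\begin{equation}\label{hell}
\mathsf H^2(P_0,P_1)\le Cn\|g\|_2^2,
\end{equation}
where $\mathsf H$ is the Hellinger distance and $C$ depends only on $\alpha$ and $B$.

Split the driver into independent parts with L\'evy densities $\alpha\phi$ and $\alpha\phi+\theta g$. Let $S$ be the set of jump times of the first part. Its law does not depend on $\theta$, so it suffices to bound the expectation of the conditional squared Hellinger distance given $S$. Put $v(s)=(\K(t_j-s))_{j\le n}$. Given $S$, the first part contributes a centred normal vector with covariance $\Sigma=\sum_{s\in S}v(s)v(s)^\top$.

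Let $\Sigma^+$ be the pseudo-inverse, and define $\omega(s)=(\Sigma^+)^{1/2}v(s)$ and
\[
G=\{s\in\R:\ v(s)\in\operatorname{range}\Sigma,\ |\omega(s)|\le1\}.
\]

\textbf{2.} We claim that
\begin{equation}\label{mecke}
\E|\R\setminus G|\le\frac{2n}{\alpha},\qquad
\E\int_G\!\int_G\langle\omega(s),\omega(t)\rangle^2\,ds\,dt\le\frac{16n}{\alpha^2}.
\end{equation}
The first bound is a Poisson version of the leverage score argument in \cite{Cohen}.

The matrix $\Pi_S(s,t)=v(s)^\top\Sigma^+v(t)$, $s,t\in S$, is an orthogonal projection of rank at most $n$. Hence $\sum_s\Pi_S(s,s)\le n$ and $\sum_{s\ne t}\Pi_S(s,t)^2\le n$. The Mecke formula \cite[Chapter~4]{LP} turns these into
\[
\alpha\,\E\int\Pi_{S\cup\{s\}}(s,s)\,ds\le n,\qquad
\alpha^2\,\E\iint\Pi_{S\cup\{s,t\}}(s,t)^2\,ds\,dt\le n.
\]

The entry $\Pi_{S\cup\{s\}}(s,s)$ equals one if $v(s)\notin\operatorname{range}\Sigma$, and $|\omega(s)|^2/(1+|\omega(s)|^2)$ otherwise. So it is at least $1/2$ outside $G$. For $s,t\in G$, let $Q$ be the Gram matrix of $\omega(s),\omega(t)$. The corresponding $2\times2$ block of $\Pi_{S\cup\{s,t\}}$ is $I-(I+Q)^{-1}$. Its off-diagonal entry is $\langle\omega(s),\omega(t)\rangle/\det(I+Q)$, and $\det(I+Q)\le4$. This proves \eqref{mecke}.

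\textbf{3.} Given $S$, the observations can be generated from two independent objects. The first consists of the jumps of the second part at times outside $G$. The squared Hellinger distance between its laws is at most
\[
|\R\setminus G|\int\bigl(\sqrt{\alpha\phi+g}-\sqrt{\alpha\phi}\bigr)^2\le C|\R\setminus G|\,\|g\|_2^2.
\]
The second object is $\zeta+\sum_{s_i\in G}x_i\omega(s_i)$, which enters the data after multiplication by $\Sigma^{1/2}$. Here $\zeta$ has the standard normal density $\phi_n$ on $\R^n$, and the sum runs over jumps of the second part. It converges because $\int_G|\omega|<\infty$. Denote its law by $M_\theta$, and put $q_\theta=\phi_n*M_\theta$.

Differentiating the characteristic function in $\theta$, we find $\partial_\theta q_\theta=(\psi\phi_n)*M_\theta$, where
\[
\psi(y)=\int_G\!\int\bigl(e^{x\langle y,\omega(s)\rangle-x^2|\omega(s)|^2/2}-1\bigr)g(x)\,dx\,ds.
\]
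The integral converges in $L^2(\phi_n)$, since the bracket has norm at most $C|\omega(s)|$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int\frac{(\partial_\theta q_\theta)^2}{q_\theta}\le\int\psi^2\phi_n
&=\int_G\!\int_G\!\iint\bigl(e^{xx'\langle\omega(s),\omega(t)\rangle}-1\bigr)g(x)g(x')\,dx\,dx'\,ds\,dt\\
&\le C\|g\|_2^2\int_G\!\int_G\langle\omega(s),\omega(t)\rangle^2\,ds\,dt.
\end{align*}
In the last step the linear term of the exponential vanishes, because $\int xg(x)\,dx=0$. Integrating $\partial_\theta\sqrt{q_\theta}$ over $\theta$ shows that the same bound holds for $\mathsf H^2(q_0,q_1)$. Adding the two contributions and using \eqref{mecke}, we obtain \eqref{hell}.

\textbf{4.} Let $\chi\in C_c^\infty(-1,1)$ be even and non-negative, with $\chi(0)=1$. For $\lambda$ take $g=cn^{-1/2}\chi$. For $\nu(x)$ take
\[
g(y)=cb^p\bigl[\chi((y-x)/b)+\chi((y+x)/b)\bigr],\qquad b=n^{-1/(2p+1)}.
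\]
If $c$ is small, both triplets belong to $\T_p^{00}$, and \eqref{hell} gives $\mathsf H^2(P_0,P_1)\le1$ for every kernel and all observation times. The theorem follows from \cite[Theorem~2.2]{Tsyb}.\qed

\subsection{Proof of Proposition~\ref{prop1}}
It suffices to show that the laws of $(Z_t)_{0<t\le T^\circ}$ for different $\lambda$ are mutually absolutely continuous. This is true for the increments of $L$ on any bounded interval, which settles (a).

In case (b), the contribution of $(L_s)_{s\le0}$ is $e^{-t}$ times a polynomial of degree at most $a$. Given the jump times, its coefficient vector is normal and non-degenerate. Its law is therefore equivalent to Lebesgue measure for every $\lambda$, and it is independent of the increments of $L$ on $[0,T^\circ]$.

In case (c), the process $\int_{-\infty}^{-1}\K_a(t-s)\,dL_s$ has a smooth version on $t>-1$. Multiply it by a smooth function that vanishes for $t\le-1/2$ and equals one for $t\ge0$. Up to exponential factors and a constant, convolution with $\K_a$ is fractional integration of order $a+1$. So the product equals $\int_{-1}^t\K_a(t-s)u(s)\,ds$ for a smooth function $u$, which is independent of the increments of $L$ after time $-1$. By the Cameron--Martin theorem, the law of $(Z_t)_{0<t\le T^\circ}$ is equivalent to that of $(\int_{-1}^t\K_a(t-s)\,dL_s)_{0<t\le T^\circ}$. We conclude as in (a).\qed

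\section*{Appendix. Auxiliary lemmas}

\begin{lem}\label{lemGamma}
Let $a\notin\{0,1,2,\dots\}$ and $0\le t_1<\dots<t_N$, and let $r_1,\dots,r_{N-1}>0$ be distinct. There are real $d_1,\dots,d_N$ and a probability measure $\pi$ on $[t_1,t_N]$ such that
\begin{equation}\label{gid}
\sum_{j=1}^Nd_j(t_j+r)^a=\prod_{l=1}^{N-1}(r-r_l)\int(r+t)^{a-N+1}\pi(dt),\qquad r>0.
\end{equation}
\end{lem}
\begin{proof}
Put $r_0=r$, $\mathbf T=\operatorname{diag}(t_j)$ and $\mathbf R=\operatorname{diag}(r_l)$, and let $\mathcal V$ denote the Vandermonde product. We use the following form of the formula in \cite{GR}:
\begin{equation}\label{GRf}
\det\bigl[(t_j+r_l)^a\bigr]=c_N\prod_{q=0}^{N-1}\binom aq\ \mathcal V(t)\mathcal V(r)\int_{U(N)}\det(U\mathbf TU^*+\mathbf R)^{a-N+1}dU,
\end{equation}
where $c_N\ne0$ and $dU$ is the Haar measure.

We recall the derivation, with $c_N$ changing from line to line. For $a<0$ write $(t+r)^a=\Gamma(-a)^{-1}\int_0^\infty e^{-y(t+r)}y^{-a-1}dy$ and apply Andr\'eief's identity. Then use, for $t$ and for $r$, the Harish-Chandra--Itzykson--Zuber formula
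\[
\det[e^{-y_it_j}]=c_N\mathcal V(y)\mathcal V(t)\int e^{-\tr(\operatorname{diag}(y)U\mathbf TU^*)}dU.
\]
Weyl's integration formula converts the integral over $y$ into an integral over positive Hermitian matrices, which equals
\[
\int_{Y>0}e^{-\tr(YB)}(\det Y)^{-a-1}dY=c_N\prod_{q=0}^{N-1}\Gamma(q-a)\,(\det B)^{a-N+1}
\]
with $B=U\mathbf TU^*+\mathbf R$. This gives \eqref{GRf} for $a<0$. Both sides are entire in $a$, so it holds for all $a$.

By the Schur complement formula, $\det(U\mathbf TU^*+\mathbf R)=(r+t_U)D_U$. Here $D_U>0$ does not depend on $r$, and
\[
t_U=\min_{y\in\mathbb C^N:\ y_0=1}\Bigl(y^*U\mathbf TU^*y+\sum_{l\ge1}r_l|y_l|^2\Bigr)\in[t_1,t_N].
\]
Let $\pi$ be the law of $t_U$ under the probability measure proportional to $D_U^{a-N+1}dU$. Expanding the left-hand side of \eqref{GRf} along the column $l=0$ and dividing by a non-zero constant gives \eqref{gid}.
\end{proof}

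\begin{lem}\label{lemGauss}
Let $\Delta\le\Delta^\circ<1/(2\lambda_2)$, $\Lambda\in[2\lambda_1,2\lambda_2]$, $T=n/(2\Lambda)$ and $\beta=1-\Lambda\Delta$. Suppose that $u_1,\dots,u_{n-1}\in[-H,H]$ satisfy
\[
\#\{l:u_l\in I\}=\Lambda\,|I\cap[-T,T]|+O(n^{2/3})
\]
uniformly over intervals $I$. Let $f$ be the function \eqref{fG} multiplied by $e^{-\Lambda\Delta T^2}$. Then for $|s|\le T+O(n^{2/3})$,
\begin{equation}\label{low}
|f(s)|\ge\exp(-\beta s^2-Cn^{5/3})\prod_l\min(|s-u_l|,1).
\end{equation}
Moreover, for every configuration satisfying (R3) and every $\rho\in[T/2,2T]$,
\begin{equation}\label{tail}
\sum_{|s_i|\ge\rho}|x_if(s_i)|\le\exp(-\beta\rho^2+Cn^{5/3}).
\end{equation}
\end{lem}
\begin{proof}
We have $c\min(|u|,1)\le e^{-\Delta|u|}|\sh u|\le|u|$. The signed measure $\sum_l\delta_{u_l}-\Lambda1_{[-T,T]}du$ is carried by $[-H,H]$, has total mass $-1$, and has distribution function $O(n^{2/3})$. Integration by parts gives, for all $s$,
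\[
\sum_l|s-u_l|=\Lambda\bigl(T^2+s^2-(|s|-T)_+^2\bigr)-|s-H|+O(n^{5/3}).
\]
This proves \eqref{low}, and also
\[
\log|f(s)|\le-\beta s^2+n\log(|s|+H)+Cn^{5/3},\qquad s\in\R.
\]
Since $\beta\ge1-2\lambda_2\Delta^\circ>0$, the right-hand side plus $\log(1+s^2)$ decreases in $|s|$ for $|s|\ge T/2$. Now (R3) gives \eqref{tail}.
\end{proof}

\begin{lem}\label{lemMatch}
Let $N\asymp n$ and $T'\le H/2$. Let $(\gamma,\mu)$ and $(\tilde\gamma,\tilde\mu)$ be two solutions of \eqref{fit} with regular configurations. For an atom $s^*\in[-T',T']$ of either configuration, let $s^{**}$ be a nearest atom of the other one. Suppose that for every such $s^*$ and each $u\in\{s^{**},s^*-1\}$ there is $f\in V_N$ with $f(u)=0$ and
\begin{itemize}
\item[(a)] $|\gamma-\tilde\gamma|\,|\int f|+\sum|xf(s)|\le1$, where the sum is over all atoms $(s,x)$ of both configurations other than these two;
\item[(b)] $|f(s^*)|\ge e^{2N}\min(|s^*-u|,1)$;
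\item[(c)] if $u=s^*-1$, then $|f'/f|\le Cn^3$ within distance $n^{-2}/4$ of $s^*$.
\end{itemize}
If one of the configurations has at least $k$ atoms in $[-T',T']$, then for large $n$ we have $|s_i-\tilde s_i|\le e^{-N}$ and $|x_i-\tilde x_i|\le e^{-N}$ for all $i\le k$.
\end{lem}
\begin{proof}
Note that $|s^*-s^{**}|=O(n^{2/3})$ by (R1). Let $x^*$ and $x^{**}$ be the sizes of the two atoms. Both pairs give the same value to the observable associated with $f$, so (a) implies
\[
|x^*f(s^*)-x^{**}f(s^{**})|\le1.
\]
With $u=s^{**}$, (b) and (R2) give $|s^*-s^{**}|\le n^2e^{-2N}$. With $u=s^*-1$, (c) then gives $f(s^{**})/f(s^*)=1+O(n^5e^{-2N})$. Since $|x^{**}|\le Cn^3$ by (R3), we obtain $|x^*-x^{**}|\le Cn^8e^{-2N}\le e^{-N}$.

Thus every atom in $[-T',T']$ has a close partner in the other configuration. By (R2) the partner is unique. Suppose that the first $i-1<k$ atoms are paired in order. Of $s_i$ and $\tilde s_i$, the one with smaller modulus lies in $[-T',T']$. Its partner has index at least $i$, and the separation of the moduli in (R2) forces this index to be $i$.
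\end{proof}

The last lemma uses polynomial extrapolation of entire functions; compare \cite{DT}.

\begin{lem}\label{lemExtra}
Let $\K=\K_G$, $\Delta\le n^{-1/2}$, $h=n^{-5/12}$ and $\chi\in C_c^\infty(\R)$. For large $n$ and every $|t|\le\sqrt n/200$, there is $f\in V_n$ within distance $n^{-2}$ of $\chi((\cdot-t)/h)$ in both $L^1(\R)$ and $L^2(\R)$.
\end{lem}
\begin{proof}
Let $m=\lfloor n/64\rfloor$. The $m$ observation times nearest to zero satisfy $|t_j|\le\sqrt m/8$. Interpolate $z\mapsto\K_G(z-s)$ at these times by a polynomial of degree less than $m$, and denote it by $P_z(s)$. As a function of $s$, it is a complex linear combination of elements of $V_n$. Hermite's remainder formula on the circle of radius $\sqrt m$ gives, for complex $|z|\le\sqrt m/8$,
\begin{equation}\label{herm}
|\K_G(z-s)-P_z(s)|\le C(2e/7)^me^{-(|s|-\sqrt m)_+^2},
\end{equation}
and $2e/7<1$.

Write $e^{y^2}\chi(y/h)=\int g(u)e^{\mathrm iuy}du$. Then $|g(u)|\le C_qh(1+h|u|)^{-q}$ for every $q$, and
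\[
\chi\bigl((s-t)/h\bigr)=\int g(u)\,e^{-u^2/4}\,\K_G(t+\mathrm iu/2-s)\,du.
\]
The part of the integral over $|u|>\sqrt m/8$ is at most $C_qn^{(1-q)/12}e^{-(s-t)^2}$ in modulus. In the remaining part, replace $\K_G(z-s)$ by $P_z(s)$ with $z=t+\mathrm iu/2$, and let $f$ be the real part of the result. The claim follows from \eqref{herm} by taking $q$ large.
\end{proof}

\end{document}
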